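# On the size of monotone and interval-certified Kolmogorov–Arnold networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks with learnable activation functions under two constraints: monotonicity, and certifiability by interval bound propagation. Without constraints, $2d+2$ neurons compute every continuous function of $d$ variables. We show that under either constraint the required size is a power of a logarithm, with an exponent that grows linearly in the dimension.

Monotone networks need $(\log n)^{\Theta(d)}$ neurons to interpolate $n$ monotone data points in $\mathbb R^d$, and $(\log(1/\varepsilon))^{\Theta(d)}$ neurons to approximate monotone $C^r$ functions within $\varepsilon$. Thus the exponent in an upper bound of Hrubeš and Pudlák is optimal up to a factor of about two. For certification we find the exponent exactly: $(\log n)^{m-1}$ neurons are necessary and sufficient for $n$ labeled boxes in $\mathbb R^m$, up to powers of $\log\log n$. The lower bounds allow any depth and discontinuous activations. They combine the method of approximations with a counting argument and with tilings of a cube by boxes of equal volume.

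## 1 Introduction

A network that may choose its own activation functions can be very small. By the theorem of Kolmogorov [12] and Arnold [1], every continuous function on $[0,1]^d$ has the form
$$\sum_{j=1}^{2d+1}\Phi_j\Big(\sum_{i=1}^d\varphi_{ji}(x_i)\Big).$$
This identity motivates Kolmogorov–Arnold networks (KANs) [13] and universal approximators of fixed size [14]; see [6] for recent work on the latter. In applications one often wants a network whose structure also guarantees a property of the function it computes. We ask how many neurons such a guarantee costs.

We first fix the model. A *network* with $d$ inputs and *size* $s\ge1$ is a sequence of *nodes* $u_1,\dots,u_{d+s}$. The first $d$ nodes are the inputs. The remaining nodes are the *neurons*,
$$u_j=\sum_{i<j}\varphi_{ji}(u_i),$$
and the last neuron is the output. The *activations* $\varphi_{ji}:\mathbb R\to\mathbb R$ are arbitrary functions that are bounded on bounded intervals. Depth and fan-in are unrestricted. The model contains KANs, as well as multilayer perceptrons with skip connections and a different activation at each neuron.

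A network is *monotone* if all its activations are nondecreasing. It then computes a function that is monotone for the coordinatewise order on $\mathbb R^d$.

The second constraint concerns *boxes*, that is, products $B=B_1\times\dots\times B_d$ of compact intervals. A point counts as a box. For an interval $I$, write $\varphi[I]=[\inf_I\varphi,\sup_I\varphi]$. *Interval bound propagation* assigns $I_i(B)=B_i$ to the inputs and
$$I_j(B)=\sum_{i<j}\varphi_{ji}[I_i(B)]$$
to the neurons. By induction, $u_j(x)\in I_j(B)$ for all $x\in B$. The network *certifies* $B$ as positive if the output interval lies in $(0,\infty)$, and as negative if it lies in $(-\infty,0)$.

Throughout, the dimension is fixed and multiplicative constants may depend on it. We abbreviate
$$\lambda(n)=\frac{\log n}{\log\log n}.$$

**Motivation and applications.** Monotone architectures are used when a prediction must not decrease as a feature increases, for example in credit scoring and medicine [7, 20]. MonoKAN [17] enforces this with monotone splines, so it is an instance of our model when all features are constrained. Interval bound propagation is a standard way to train and verify robust classifiers [8, 16].

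Lower bounds for a fixed activation leave open whether a better activation would remove the cost of these guarantees. Our bounds hold for all activations at once. They also differ from Vitushkin's obstructions to superposition [22], which assume that the activations are smooth.

## 2 Monotone networks

A finite set of points in $\mathbb R^d$ with real labels is *monotone* if $x\le y$ implies that the label of $x$ is at most that of $y$. Let $\mathsf{Mon}_d(n)$ be the least $s$ such that every monotone data set of at most $n$ points in $\mathbb R^d$ is interpolated by a monotone network of size at most $s$. Unconstrained networks interpolate any data set with two neurons, namely a generic linear projection followed by one activation.

For threshold activations, Mikulincer and Reichman [15] showed that $(d+2)n$ hidden neurons suffice and that $\Omega(n)$ are necessary. Learnable activations do exponentially better. Hrubeš and Pudlák [11] proved that, in a monotone real circuit on $k$ Boolean inputs, gates of fan-in $d$ can be replaced by additions and unary monotone gates at the cost of a factor $O(k^{d-1})$. In our terms their argument gives the following bound, which we derive in Appendix C for completeness.

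**Proposition 1** (Hrubeš and Pudlák). *For every $d\ge2$, $\ \mathsf{Mon}_d(n)=O((\log n)^{d-1})$.*

Does the exponent have to grow with $d$? The proposition is compatible with a bound of the form $C(d)\log n$, or even $C(d)$. The exponential lower bounds for monotone real circuits [9, 18] do not decide the question, because they grow only with the number of inputs. We know of no published lower bound for this model that grows with $n$ in fixed dimension. Our first result answers the question.

**Theorem 2.** *For every $d\ge3$,*
$$\mathsf{Mon}_d(n)=\Omega\big(\lambda(n)^{\lfloor (d-1)/2\rfloor}\big).$$

For odd $d$, this is the square root of the upper bound, up to powers of $\log\log n$.

The difficulty persists if many mistakes are allowed. Regard a network $F$ as the classifier that predicts $+1$ where $F\ge0$ and $-1$ elsewhere.

**Theorem 3.** *Let $d\ge4$ be even. For every large $n$, there is a distribution on a monotone data set of at most $n$ points in $\mathbb R^d$, with labels $\pm1$, on which every monotone network of size $s$ has accuracy at most*
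$$\frac12+O\Big(\frac{s}{\lambda(n)^{d/2-1}}\Big).$$

*Proof sketch for Theorems 2 and 3.* A box in $\mathbb R^m$ is described by $2m$ numbers, its upper endpoints and its negated lower endpoints. Inclusion of boxes is then the coordinatewise order. So "this box meets a given set" is a monotone property, and a monotone network that decides it gives interval certificates. We apply the lower bound of Section 3. With real labels, one of the $2m$ coordinates can be moved into the label.

Finite smoothness of the target does not help either.

**Theorem 4.** *For all integers $d\ge3$ and $r\ge1$, there is a monotone $f\in C^r([0,1]^d)$ with the following property. For every small $\varepsilon>0$, every monotone network that approximates $f$ uniformly within $\varepsilon$ has size*
$$\Omega\big(\lambda(1/\varepsilon)^{\lfloor (d-1)/2\rfloor}\big).$$

Conversely, a monotone network that interpolates a monotone Lipschitz function on a grid of mesh $\varepsilon$ has uniform error $O(\varepsilon)$. Hence $O((\log(1/\varepsilon))^{d-1})$ neurons suffice, by Proposition 1. The worst-case error of monotone networks with $s$ neurons is therefore $\exp(-s^{\Theta(1/d)})$.

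The bounds extend to richer gates. Suppose that a neuron may also be an arbitrary monotone function of $b\ge2$ earlier nodes. On $n$ data points, such a neuron can be replaced by a monotone network of size $\mathsf{Mon}_b(n)$. Proposition 1 and Theorem 2 give the following.

**Corollary 5.** *Even with arbitrary monotone gates of fan-in $b$, interpolating monotone data in $\mathbb R^d$ can require $(\log n)^{\lfloor(d-1)/2\rfloor-b+1-o(1)}$ neurons.*

Theorems 2–4 are proved in Appendix B.

## 3 Interval-certified networks

Baader, Mirman and Vechev [2] proved that every continuous function on a cube is approximated by a ReLU network whose interval bounds are nearly exact on all boxes. Wang, Albarghouthi, Prakriya and Jha [23] extended this to a large class of activations. In these constructions the size is polynomial in the resolution of a grid. We determine what is possible when the activations are learnable.

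Call a family of boxes with labels $\pm1$ *consistent* if boxes with different labels are disjoint. Only consistent families can be certified. Let $\mathsf{Cert}_m(n)$ be the least $s$ such that, for every consistent family of at most $n$ boxes in $\mathbb R^m$, some network of size at most $s$ certifies each box with its label.

**Theorem 6.** *For every $m\ge2$,*
$$\Omega\Big(\Big(\frac{\log n}{\log\log n}\Big)^{m-1}\Big)\ \le\ \mathsf{Cert}_m(n)\ \le\ O\big((\log n)^{m-1}\big).$$
*The upper bound uses continuous piecewise linear activations.*

*Proof sketch.* We tile a grid in $K=\Theta(\lambda(n)^{m-1})$ ways, using boxes of one volume and $K$ different shapes. A few random boxes of each shape are labeled negative. The grid points outside them are labeled positive.

Fix a shape, and round all propagated intervals inward to a coarse set of cuts. The rounded computation has too few parameters to tell the negative boxes from the others. So for a typical point $x$, the rounding must discard the value $u_j(x)$ at some node $j$. When this happens, the number $u_j(x)$ nearly identifies the tile that contains $x$. We show that this rarely happens at one node for two different shapes. Hence about $K$ nodes are needed.

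For the upper bound, we remove one axis at a time. Splitting the sides of the boxes into dyadic intervals handles both endpoints of an axis at the cost of a single logarithmic factor.

The same arguments bound the size of the approximators of [2, 23] within roughly one logarithmic factor. Say that a network is an *$\varepsilon$-interval approximation* of $f$ if, for every box $B\subseteq[0,1]^m$, its output interval lies in $[\min_Bf-\varepsilon,\max_Bf+\varepsilon]$.

**Corollary 7.** *Let $m\ge2$ and let $\varepsilon>0$ be small. Every function on $[0,1]^m$ that is $1$-Lipschitz for the $\ell_\infty$ norm has an $\varepsilon$-interval approximation of size $O((\log(1/\varepsilon))^m)$. Some such function requires size $\Omega(\lambda(1/\varepsilon)^{m-1})$.*

The lower bounds of this section are proved in Appendix A, and the upper bounds in Appendix C.

## 4 Limitations and future work

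For monotone interpolation we determine the exponent only up to a factor of about two. It lies between $\lfloor(d-1)/2\rfloor$ and $d-1$. The upper bound in Theorem 6 shows that two-label data built from points and boxes, as ours are, cannot give a larger exponent. For certification the exponent is exact, but a power of $\log\log n$ remains.

The hard data are chosen at random, and it would be interesting to have explicit examples. Finally, we count neurons. The activations in the upper bounds may have linearly many pieces in the number of data points, so those bounds say nothing about parameter counts or training.

## A Lower bounds for certified networks

### Proof outline

We follow the pattern of Razborov's method of approximations [19]. A network is replaced, node by node, by a simpler object, and each error is charged to the node where it first occurs. We build a separate approximator for each shape of box. A single node may be responsible for all the errors of one approximator. The bound comes from showing that, at any one node, the errors of different approximators are nearly disjoint.

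### The tilings

Fix $m\ge2$ and a large integer $\ell$. A *shape* is a vector $a\in\mathbb Z_{\ge0}^m$ with $a_1+\dots+a_m=\ell$. The number of shapes is
$$K=\binom{\ell+m-1}{m-1}>\ell .$$
Set
$$q=K^{13},\qquad N=q^\ell,\qquad R=K^9,\qquad M=\frac{2N}{R},\qquad L=\frac N{K^2}.$$
These are all integers.

Let $\mathcal G=\{0,\dots,N-1\}^m$. A *tile of shape $a$* is a box
$$\prod_{i=1}^m\big[c_iq^{\ell-a_i},\ (c_i+1)q^{\ell-a_i}-1\big],\qquad c_i\in\{0,\dots,q^{a_i}-1\}.$$
The $N$ tiles of shape $a$ partition $\mathcal G$ into equal parts. Write $B_a(x)$ for the one that contains $x$. Such families of boxes are familiar from Chazelle's lower bounds for range searching [5].

**Claim 8.** *Two tiles of different shapes share at most a $1/(qN)$ fraction of $\mathcal G$.*

*Proof.* For shapes $a\ne b$, the fraction is at most $q^{-\sum_i\max(a_i,b_i)}$, and $\sum_i\max(a_i,b_i)\ge\ell+1$. ∎

All our lower bounds follow from the next statement.

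**Theorem 9.** *For all sufficiently large $\ell$, there are a nonempty multiset $Y$ of at most $N$ tiles and a nonempty set $X\subseteq\mathcal G$, disjoint from these tiles, with the following property. For every network $F$ with $m$ inputs and size $s$,*
$$\Pr_{x\in X}[F(x)\ge0]+\Pr_{B\in Y}[B\text{ is certified as negative}]\le1+\frac{s+m+3}{K},$$
*where $x$ and $B$ are uniform.*

### Tables

The approximators are described without reference to a network. A *table* with $t>m$ nodes consists of the following data.

1. For each node $j\le t$, there are $M$ distinct real numbers, called its *cuts*. The $M+1$ components of their complement are its *gaps*. The cuts, viewed as singletons, and the bounded gaps are its $2M-1$ *pieces*.
2. For each $i<j$ with $j>m$ and each piece $c$ of node $i$, there are real numbers $\mathrm{lo}_{ji}(c)\le\mathrm{hi}_{ji}(c)$.

To run a table on a box $B$, compute intervals $J_1(B),J_2(B),\dots$ in order. For $j\le m$, put $J_j(B)=B_j$. For $j>m$, put
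$$J_j(B)=\sum_{i<j}\Big[\min_c\mathrm{lo}_{ji}(c),\ \max_c\mathrm{hi}_{ji}(c)\Big],$$
where $c$ ranges over the pieces of node $i$ contained in $J_i(B)$. If some $J_j(B)$ contains no piece of node $j$, the run stops there and $B$ is *dropped*. The table *accepts* $B$ if $B$ is never dropped and $\max J_t(B)\ge0$.

Let $\mathcal A_a$ be the family of all sets
$$\{B:\ B\text{ is a tile of shape }a\text{ accepted by }T\},$$
where $T$ is a table with at most $K$ nodes. We count these sets by the layer-by-layer method of [3].

**Fact 10.** *Any $H$ affine functions on $\mathbb R^P$ realize at most $(2H+1)^P$ sign vectors in $\{-,0,+\}^H$.*

*Proof.* Let $f(H,P)$ be the maximum number. Each sign class is a relatively open convex set. A new function either has constant sign on a class or splits it into three. A class that is split meets the zero hyperplane of the new function. Hence
$$f(H,P)\le f(H-1,P)+2f(H-1,P-1),\qquad f(0,P)=f(H,0)=1.$$
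It follows that $f(H,P)\le\sum_{i\le P}2^i\binom Hi\le(2H+1)^P$. ∎

**Lemma 11.** *For large $\ell$, every shape $a$ satisfies $\ln|\mathcal A_a|<2N/K^4$.*

*Proof.* Fix $t\le K$. List the cuts and pieces of each node from left to right. A table is then specified by a real vector $\theta$ whose dimension is at most
$$tM+t(t-1)(2M-1)\le2K^2M=4N/K^7=:P.$$

We partition the tables in $t+2$ stages. In the first stage, we record the signs of all differences of two coordinates of $\theta$. This involves at most $P^2\le N^2$ affine functions.

Then we treat the nodes $j=1,\dots,t$ in order. Suppose that, within a current class, we know for each tile $B$ of shape $a$ whether it was dropped before node $j$ and, if not, which pieces lie in $J_i(B)$ for each $i<j$. The first stage tells us which coordinates of $\theta$ attain the minima and maxima that define $J_j(B)$. So on this class, both endpoints of $J_j(B)$ are fixed affine functions of $\theta$.

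Refine the class by comparing these endpoints with the cuts of node $j$. This involves at most $2NM\le N^2$ affine functions, and it determines which pieces lie in each $J_j(B)$.

In the last stage, we compare the upper endpoints of the intervals $J_t(B)$ with zero. All tables in a final class accept the same tiles.

By Fact 10, each stage multiplies the number of classes by at most $(2N^2+1)^P\le N^{3P}$. Since $\ln N=13\ell\ln K\le13K\ln K$, summing over $t$ gives
$$\ln|\mathcal A_a|\le\ln K+3P(K+2)\ln N=O\Big(\frac{N\ln K}{K^5}\Big).$$
This is less than $2N/K^4$ for large $K$. ∎

### The construction of the data

Fix a shape $a$, and draw $L$ tiles of that shape independently and uniformly. Let $A\in\mathcal A_a$. By Hoeffding's inequality [10], the fraction of draws that lie in $A$ is below $|A|/N-1/K$ with probability at most
$$\exp(-2L/K^2)=\exp(-2N/K^4).$$
By Lemma 11 and a union bound, there is a multiset $Y_a$ of $L$ tiles such that
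$$\frac{|A|}{N}\le\Pr_{B\in Y_a}[B\in A]+\frac1K\qquad\text{for all }A\in\mathcal A_a.\tag{1}$$

Let $Y$ be the union of the multisets $Y_a$. Let $X$ be the set of points of $\mathcal G$ that lie in no tile of $Y$. The tiles of $Y$ cover at most a $KL/N=1/K$ fraction of $\mathcal G$. Thus every $S\subseteq\mathcal G$ satisfies
$$\Pr_{x\in X}[x\in S]\le\Pr_{x\in\mathcal G}[x\in S]+\frac1K.\tag{2}$$

### Rounding a network

Fix a network $F$ with nodes $u_1,\dots,u_t$, where $t=m+s\le K$. For each shape $a$ we build a table $T_a$, one node at a time.

Suppose that we have chosen the cuts of the nodes before $j$, and the numbers attached to their pieces. Then $J_j(B)$ is defined for every tile $B$ of shape $a$ that has not yet been dropped. Sort the at most $2N$ endpoints of these intervals, with multiplicity, and take every $R$-th one as a cut of node $j$. Add arbitrary cuts until there are $M$ distinct ones. Now
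$$\text{every gap of node }j\text{ contains an endpoint of }J_j(B)\text{ for at most }R\text{ tiles }B\text{ of shape }a.\tag{3}$$
For each piece $c$ of node $j$ and each later neuron $j'$, set
$$\mathrm{lo}_{j'j}(c)=\inf_c\varphi_{j'j},\qquad\mathrm{hi}_{j'j}(c)=\sup_c\varphi_{j'j}.$$
These numbers are finite because pieces are bounded.

Let $A_a\in\mathcal A_a$ be the set of tiles of shape $a$ that $T_a$ accepts.

**Claim 12.** *No tile in $A_a$ is certified as negative.*

*Proof.* We show by induction that $J_j(B)\subseteq I_j(B)$ whenever $J_j(B)$ is defined. The two intervals agree for the inputs. For a neuron $j$, every piece used in the $i$-th summand of $J_j(B)$ lies in $J_i(B)\subseteq I_i(B)$. So this summand lies in $\varphi_{ji}[I_i(B)]$, which completes the induction. If $B$ is accepted, then $J_t(B)$ contains a nonnegative number, and hence so does $I_t(B)$. ∎

Let $x\in\mathcal G$, and consider the run of $T_a$ on $B=B_a(x)$. Say that $x$ *passes* node $j$ if $J_j(B)$ is defined and $u_j(x)$ lies in a piece of node $j$ that is contained in $J_j(B)$. Say that $x$ is *$a$-lost at $j$* if $j$ is the first node that it does not pass.

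**Claim 13.** *Let $x\in\mathcal G$ and $B=B_a(x)$.*

1. *If $x$ is not $a$-lost at any node and $F(x)\ge0$, then $B\in A_a$.*
2. *If $x$ is $a$-lost at $j$, then $u_j(x)$ lies in a gap of node $j$ that contains an endpoint of $J_j(B)$.*

*Proof.* Suppose that $x$ passes all nodes before $j$. Then $B$ is not dropped at those nodes, so $J_j(B)$ is defined. We have $u_j(x)\in J_j(B)$. This is clear for an input. For a neuron, each term $\varphi_{ji}(u_i(x))$ lies in the $i$-th summand of $J_j(B)$, because $x$ passes node $i$.

If $x$ passes all nodes, then $B$ is never dropped and $F(x)\in J_t(B)$. This proves the first item.

If $x$ is $a$-lost at $j$, then $u_j(x)$ is not a cut, since a cut in $J_j(B)$ is a piece contained in $J_j(B)$. So $u_j(x)$ lies in a gap. This gap is not contained in $J_j(B)$, for otherwise it would be a piece and $x$ would pass. The gap is therefore an interval that meets both $J_j(B)$ and its complement. Such an interval contains an endpoint of $J_j(B)$. ∎

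### Two shapes at one node

**Lemma 14.** *For every node $j$ and all shapes $a\ne b$,*
$$\Pr_{x\in\mathcal G}[x\text{ is both }a\text{-lost and }b\text{-lost at }j]\le\frac6{K^4}.$$

*Proof.* Remove from the real line the cuts of node $j$ in $T_a$ and in $T_b$. At most $2M+1$ open intervals remain. Each of them lies in a single gap of node $j$ in $T_a$, and in a single gap of node $j$ in $T_b$.

Suppose that $x$ is lost at $j$ for both shapes. By Claim 13, $u_j(x)$ lies in one of these open intervals. Given that interval, Claim 13 and (3) leave at most $R$ possibilities for $B_a(x)$ and at most $R$ for $B_b(x)$.

All such points are thus covered by $(2M+1)R^2$ intersections of a tile of shape $a$ with a tile of shape $b$. By Claim 8, their probability is at most
$$\frac{3MR^2}{qN}=\frac{6R}q=\frac6{K^4}.\qquad∎$$

### The lower bound proof

*Proof of Theorem 9.* Let $t=m+s$. If $t>K$, the right-hand side exceeds $2$, so assume that $t\le K$.

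Let $D_j(x)$ be the number of shapes $a$ for which $x$ is $a$-lost at $j$. Every integer $D\ge0$ satisfies $D\le1+\binom D2$. By Lemma 14, for uniform $x\in\mathcal G$,
$$\mathbb E\sum_{j=1}^tD_j(x)\le t\Big(1+\binom K2\frac6{K^4}\Big)\le t+1.$$

By the first item of Claim 13, every shape $a$ satisfies
$$\Pr_{x\in\mathcal G}[F(x)\ge0]\le\frac{|A_a|}N+\Pr_{x\in\mathcal G}[x\text{ is }a\text{-lost at some node}].$$
Average over the $K$ shapes, and apply (1) and Claim 12. This gives
$$\Pr_{x\in\mathcal G}[F(x)\ge0]\le\Pr_{B\in Y}[B\text{ is not certified as negative}]+\frac1K+\frac{t+1}K.$$
The theorem now follows from (2). ∎

It remains to express $K$ in terms of the amount of data. We have
$$\frac{\ell^{m-1}}{(m-1)!}\le K\le(\ell+1)^{m-1},\qquad\ln N\le13m\ell\ln(\ell+1).$$
Given a large $n$, take $\ell=\lfloor\ln n/(14m^2\ln\ln n)\rfloor$. Then
$$|X|+|Y|\le2N^m\le n\qquad\text{and}\qquad K=\Omega(\lambda(n)^{m-1}).\tag{4}$$

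*Proof of the lower bound in Theorem 6.* Label the points of $X$ positive and the tiles of $Y$ negative. This family is consistent. If a network certifies it, the left-hand side in Theorem 9 equals $2$. Hence $s\ge K-m-3$, and we apply (4). ∎

The use of degenerate boxes is not essential. Enlarging all boxes by $1/4$ in each direction keeps the family consistent, and a certificate for a box is also one for its sub-boxes.

*Proof of the lower bound in Corollary 7.* Use (4) with $n=1/\varepsilon$, so that $\varepsilon<1/(2N)$. Let $f$ be the $\ell_\infty$ distance to the union of the boxes $B/N$ with $B\in Y$. This function is $1$-Lipschitz. It vanishes on these boxes and is at least $1/N$ on $X/N$.

Let $F$ be an $\varepsilon$-interval approximation of $f$. Then $x\mapsto F(x/N)-1/(2N)$ is a network of the same size, since the scaling and the constant can be absorbed into the activations. It is positive on $X$ and certifies all of $Y$ as negative. So its size is at least $K-m-3$. ∎

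## B Monotone size lower bounds

For a box $B\subseteq\mathbb R^m$, let $B^-$ and $B^+$ be its least and greatest points.

**Claim 15.** *Let $C$ be a monotone network with $2m$ inputs and size $s$. Then $p\mapsto C(p,-p)$ is computed by a network of size $s+m$ whose output interval on any box $B$ is*
$$\big[C(B^-,-B^+),\ C(B^+,-B^-)\big].$$

*Proof.* Use $m$ neurons to compute $-p_1,\dots,-p_m$. The intervals of the $2m$ nodes $(p,-p)$ have lower endpoints $(B^-,-B^+)$ and upper endpoints $(B^+,-B^-)$. Nondecreasing activations and sums act on the lower and upper endpoints separately. ∎

Let $X$ and $Y$ be as in Theorem 9. By Claim 15, every monotone network $C$ with $2m$ inputs and size $s$ satisfies
$$\Pr_{p\in X}[C(p,-p)\ge0]+\Pr_{B\in Y}[C(B^+,-B^-)<0]\le1+\frac{s+2m+3}K.\tag{5}$$

*Proof of Theorem 3.* Let $d=2m$. Give the label $+1$ to $(p,-p)$ for $p\in X$, and the label $-1$ to $(B^+,-B^-)$ for $B\in Y$. We have $(p,-p)\le(B^+,-B^-)$ exactly when $p\in B$, so this data set is monotone.

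Choose $X$ or $Y$ by a fair coin, and then a uniform element of it. By (5), the accuracy is at most $\frac12+\frac{s+2m+3}{2K}$. Now apply (4). ∎

For Theorems 2 and 4, we may assume that $d=2m-1$ is odd. In even dimension we add a dummy variable, and fixing its value does not increase the size of a network.

For a box $B\subseteq\mathbb R^m$, let $\hat B\in\mathbb R^d$ be the vector $(B^+,-B^-)$ without its last coordinate. This also defines $\hat p$ for a point $p$. Define the monotone function
$$g(z)=\max\big(\{0\}\cup\{p_m+1:\ p\in X,\ \hat p\le z\}\big),\qquad z\in\mathbb R^d.$$
Let $Z=\{\hat p:p\in X\}\cup\{\hat B:B\in Y\}$. This is a set of integer points in $[-N,N]^d$.

**Lemma 16.** *If a monotone network $G$ satisfies $|G-g|<1/2$ on $Z$, then its size is at least $K-2m-3$.*

*Proof.* For $p\in X$ we have $g(\hat p)\ge p_m+1$. Now let $B\in Y$. If $p\in X$ and $\hat p\le\hat B$, then $p_m<B_m^-$, because $p\notin B$. Hence $g(\hat B)\le B_m^-$.

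Add an input $w$, and let $C(z,w)=G(z)+w-1/2$. This only adds a term to the output neuron, so $C$ is a monotone network of the same size. It satisfies $C(p,-p)>0$ for all $p\in X$ and $C(B^+,-B^-)<0$ for all $B\in Y$. The lemma follows from (5). ∎

*Proof of Theorem 2.* Label $Z$ by $g$, and apply Lemma 16 and (4). ∎

*Proof of Theorem 4.* We smooth the functions $g$ and place them along the diagonal. Here constants may also depend on $r$. Write $g_\ell,N_\ell,K_\ell,Z_\ell$ for the objects constructed above, for each $\ell\ge\ell_0$.

Fix a smooth probability density $\kappa$ with compact support in $(0,1)^d$, and set
$$h_\ell(z)=\int g_\ell(z+w)\,\kappa(w)\,dw.$$
The function $h_\ell$ is smooth and monotone. It agrees with $g_\ell$ on $\mathbb Z^d$, because $g_\ell(z)$ depends only on $\lfloor z\rfloor$. Since $0\le g_\ell\le N_\ell$, all derivatives of $h_\ell$ of order at most $r$ are $O(N_\ell)$. Also, $h_\ell$ is constant on $(-\infty,-N_\ell]^d$ and on $[N_\ell,\infty)^d$.

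Let $Q_\ell=[2^{-\ell},2^{1-\ell}]^d$. Let $\psi_\ell$ act on each coordinate by the increasing affine map that takes $[2^{-\ell},2^{1-\ell}]$ onto $[-N_\ell,N_\ell]$. Put
$$\delta_\ell=(2^\ell N_\ell)^{-(r+1)},\qquad f=\sum_{\ell\ge\ell_0}\delta_\ell\,h_\ell\circ\psi_\ell.$$
The $\ell$-th term has $C^r$ norm
$$O\big(\delta_\ell N_\ell(2^{\ell+1}N_\ell)^r\big)=O(2^{-\ell}).$$
So $f$ is a monotone $C^r$ function. On $Q_\ell$, all terms other than the $\ell$-th are constant. Let $c_\ell$ be their sum.

Suppose that a monotone network $F$ approximates $f$ within $\varepsilon<\delta_\ell/2$. Then $(F\circ\psi_\ell^{-1}-c_\ell)/\delta_\ell$ is a monotone network of the same size, and it differs from $g_\ell$ by less than $1/2$ on $Z_\ell$. By Lemma 16, its size is at least $K_\ell-2m-3=\Omega(\ell^{m-1})$.

Finally, $\log(2/\delta_\ell)=O(\ell\log\ell)$. So for every small $\varepsilon$, we can take $\ell=\Omega(\lambda(1/\varepsilon))$. ∎

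## C Upper bounds

### Covering pairs

We describe a node by the pairs of data items that it orders correctly. This viewpoint comes from the communication protocols of Hrubeš and Pudlák [11] and Sokolov [21].

In this appendix, $X$ and $Y$ are arbitrary disjoint, finite, nonempty sets, and each of their elements carries an input vector. Every node of a network is then a function on $X\cup Y$. The inputs are denoted by $z_1,z_2,\dots$. Let $k=\lceil\log_2(2|X|+2|Y|)\rceil$.

For $v:X\cup Y\to\mathbb R$, let $v^>$, $v^=$ and $v^\ge$ be the sets of pairs $(x,y)\in X\times Y$ with $v(x)>v(y)$, $v(x)=v(y)$ and $v(x)\ge v(y)$, respectively. These sets do not change if the values of $v$ are replaced by their integer ranks. A monotone network *covers* a set $S$ of pairs if $S\subseteq u^>$ for one of its nodes $u$.

We write $\langle\alpha,v\rangle$ for $\Lambda\alpha+v$, where $\Lambda$ is a sufficiently large number. Thus
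$$\langle\alpha,v\rangle^>=\alpha^>\cup(\alpha^=\cap v^>).$$

**Claim 17.** *If $v^>\subseteq u^>$, then there is a nondecreasing, continuous, piecewise linear $\varphi$ with $\varphi(u)\ge v$ on $X$ and $\varphi(u)\le v$ on $Y$.*

*Proof.* For each value $\tau$ of $u$, put
$$\varphi(\tau)=\max\big(\{\min v\}\cup\{v(x):x\in X,\ u(x)\le\tau\}\big).$$
Interpolate linearly between these values, and extend by constants. The inequality on $X$ is immediate. If $u(x)\le u(y)$, then $v(x)\le v(y)$ by assumption, which gives the inequality on $Y$. ∎

**Claim 18.** *Each of the following steps takes one new neuron.*

1. *If $v^>$ and $w^>$ are covered, cover $(v+w)^>$. In the same way, cover $\langle v,w\rangle^>$.*
2. *If $Y=Y'\sqcup Y''$, and $v^>\cap(X\times Y')$ and $v^>\cap(X\times Y'')$ are covered, cover $v^>$. The same holds for a partition of $X$.*

*Proof.* For the first item, apply Claim 17 to $v$ and to $w$, and add the results. The new neuron is at least $v+w$ on $X$ and at most $v+w$ on $Y$.

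For the second item, take $v$ to be integer valued. Let $w'$ equal $-3^{-v}$ on $X\cup Y'$ and $0$ on $Y''$. Then $(w')^>=v^>\cap(X\times Y')$. Define $w''$ symmetrically. The sum $w'+w''$ equals $-2\cdot3^{-v}$ on $X$ and $-3^{-v}$ on $Y$. Hence $v^>\subseteq(w'+w'')^>$, and the first item applies.

For a partition $X=X'\sqcup X''$, let $w'$ equal $3^v$ on $X'\cup Y$ and $0$ on $X''$, and argue in the same way. ∎

Say that $E\subseteq X\times Y$ has *cost at most $c$* if the following holds. For every function $\alpha$ with $\alpha^=\subseteq E$, every monotone network that covers $\alpha^>$ can be extended by at most $c$ neurons so as to cover $\alpha^\ge$. One can think of $\alpha$ as an address that selects one of many independent problems, all of which are solved by the same neurons.

### Monotone data

The next two lemmas are the argument of [11] in this notation.

**Lemma 19.** *Suppose that $E$ has cost at most $c$, that $\alpha^>$ is covered, and that $\alpha^=\cap v^>\subseteq E$. Then $kc$ further neurons suffice to cover $\langle\alpha,v\rangle^>$.*

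*Proof.* We may assume that $v$ takes values in $\{0,\dots,2^k-1\}$. Let $\alpha_j$ be the lexicographic rank of the pair consisting of $\alpha$ and the $j$ leading bits of $v$. Then $\alpha_0^>=\alpha^>$ and $\alpha_k^>=\langle\alpha,v\rangle^>$.

Suppose that $\alpha_j^>$ is covered, and let $b$ be bit number $j+1$ of $v$. Put $\beta=3\alpha_j+b$ on $X$ and $\beta=3\alpha_j+b+1$ on $Y$. Then $\beta^>=\alpha_j^>$. The set $\beta^=$ consists of the pairs with $\alpha_j(x)=\alpha_j(y)$, $b(x)=1$ and $b(y)=0$. These pairs lie in $E$. So $c$ neurons suffice to cover $\beta^\ge=\alpha_{j+1}^>$. ∎

**Lemma 20.** *For $d\ge2$, the set $E_d=z_1^>\cup\dots\cup z_d^>$ has cost $O(k^{d-2})$. For $d=2$, its cost is at most two.*

*Proof.* Suppose that $\alpha^=\subseteq E_d$ and that $\alpha^>$ is covered. Let $\zeta$ be the rank of $z_d$, and let $v=-\zeta+\frac12\mathbf 1_X$. The set $v^>$ is the complement of $z_d^>$, so $\alpha^=\cap v^>\subseteq E_{d-1}$.

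We first cover $\langle\alpha,v\rangle^>$. For $d=2$, this set lies in $\langle\alpha,z_1\rangle^>$, and one neuron suffices. For $d>2$, we use Lemma 19 and induction. One more neuron covers $\alpha^\ge$, because
$$\langle\alpha,v\rangle+\zeta=\Lambda\alpha+\tfrac12\mathbf 1_X.\qquad∎$$

*Proof of Proposition 1.* Let $X$ and $Y$ be two copies of the data set, and let $v$ be the label. Monotonicity says that $v^>\subseteq E_d$. By Lemmas 19 and 20 with $\alpha=0$, we can cover $v^>$ using $O(k^{d-1})$ neurons. Claim 17 gives a final neuron that is at least $v$ on $X$ and at most $v$ on $Y$. It takes the same value on the two copies of a point, so it interpolates the data. ∎

### Boxes

Now let the elements of $X$ and $Y$ be boxes in $\mathbb R^m$. Give $x\in X$ the input vector $(x^-,-x^+)$, and give $y\in Y$ the input vector $(y^+,-y^-)$. The projections of $x$ and $y$ on the $i$-th axis are disjoint exactly when $(x,y)\in z_i^>\cup z_{m+i}^>$.

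Let $D_i$ be the set of pairs whose projections are disjoint on at least one of the first $i$ axes. Lemma 20 bounds its cost by $O(k^{2i-2})$. We halve this exponent, using the dyadic decomposition familiar from multidimensional range searching [4].

**Lemma 21.** *The set $D_i$ has cost $O(k^{i-1})$.*

*Proof.* By Lemma 20, $D_1$ has cost at most two. Suppose that $D_{i-1}$ has cost at most $c$, that $\alpha^=\subseteq D_i$, and that $\alpha^>$ is covered. Let $[l(w),r(w)]$ be the $i$-th side of the box $w$, with all endpoints replaced by their ranks in $\{0,\dots,2^k-1\}$.

Define
$$S=\alpha^>\cup\{(x,y)\in\alpha^=:\ l(x)\ge l(y)\},$$
$$S'=\alpha^>\cup\{(x,y)\in\alpha^=:\ l(x)\le l(y)\}.$$
Then $S=\langle\alpha,l+\frac12\mathbf 1_X\rangle^>$ and $S'=\langle\alpha,-l+\frac12\mathbf 1_X\rangle^>$. The two functions here sum to $2\Lambda\alpha+\mathbf 1_X$. So once $S$ and $S'$ are covered, one more neuron covers $\alpha^\ge$.

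*A common schedule of lengths.* Let $\rho_1,\dots,\rho_{2k+2}$ be the sequence $1,2,\dots,2^k,2^k,\dots,2,1$. For each box $w$, there are integers
$$r(w)+1=e_0(w)\ge e_1(w)\ge\dots\ge e_{2k+2}(w)=l(w)$$
with the following property. At each step $j$, either $e_j(w)=e_{j-1}(w)$, or $e_j(w)=e_{j-1}(w)-\rho_j$ and $\rho_j$ divides $e_j(w)$. In the second case we say that $w$ *moves* at step $j$.

To see this, choose the integer $\mu\in[l(w),r(w)+1]$ that is divisible by the largest power of two, taking $\mu=0$ if $l(w)=0$. If $\mu>0$, both $r(w)+1-\mu$ and $\mu-l(w)$ are smaller than that power. Subtract the terms of the binary expansion of $r(w)+1-\mu$ in increasing order, and then those of $\mu-l(w)$ in decreasing order.

*Covering $S$.* Let
$$S_j=\alpha^>\cup\{(x,y)\in\alpha^=:\ l(x)\ge e_j(y)\}.$$
This set equals $\langle\alpha,v_j\rangle^>$, where $v_j=l+\frac12$ on $X$ and $v_j=e_j$ on $Y$. We have $S_{2k+2}=S$. Also $S_0=\langle\alpha,z_i\rangle^>$, so one neuron covers $S_0$.

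Suppose that $S_{j-1}$ is covered. Let $Y'$ be the set of boxes in $Y$ that move at step $j$. Define $\gamma(x)=\lfloor l(x)/\rho_j\rfloor$ on $X$ and $\gamma(y)=e_j(y)/\rho_j$ on $Y'$. Let $\beta=\langle\alpha,\gamma\rangle$ on $X\cup Y'$, and let $\beta$ be larger than all these values on $Y\setminus Y'$. Then
$$\beta^>=S_{j-1}\cap(X\times Y'),\qquad\beta^\ge=S_j\cap(X\times Y').$$

If $(x,y)\in\beta^=$, then $(x,y)\in\alpha^=\subseteq D_i$ and
$$l(y)\le e_j(y)\le l(x)<e_{j-1}(y)\le r(y)+1.$$
So the $i$-th sides of $x$ and $y$ meet, and $(x,y)\in D_{i-1}$. Therefore $c$ neurons cover $\beta^\ge$. On $X\times(Y\setminus Y')$, the sets $S_j$ and $S_{j-1}$ agree. By the second item of Claim 18, one more neuron covers $S_j$.

*Covering $S'$.* Here the boxes of $X$ move. Use the sets
$$S'_j=\alpha^>\cup\{(x,y)\in\alpha^=:\ l(y)\ge e_j(x)\},$$
starting from $S'_0=\langle\alpha,z_{m+i}\rangle^>$. Let $X'$ be the set of boxes in $X$ that move at step $j$. Take $\gamma(x)=-e_j(x)/\rho_j$ on $X'$ and $\gamma(y)=-\lfloor l(y)/\rho_j\rfloor$ on $Y$. Let $\beta=\langle\alpha,\gamma\rangle$ on $X'\cup Y$, and let $\beta$ be smaller than all these values on $X\setminus X'$. The argument above applies with the partition $X=X'\sqcup(X\setminus X')$.

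Altogether, $D_i$ has cost at most $3+2(2k+2)(c+1)$. ∎

*Proof of the upper bound in Theorem 6.* Let $X$ be the positive boxes and $Y$ the negative ones. If one of these sets is empty, a constant network suffices. Otherwise, consistency says that $D_m=X\times Y$.

Apply Lemma 21 with $\alpha=0$. We get a monotone network $C$ of size $O((\log n)^{m-1})$ whose values on $X$ all exceed its values on $Y$. After adding a constant, $C(x^-,-x^+)>0$ for all $x\in X$, and $C(y^+,-y^-)<0$ for all $y\in Y$. By Claim 15, the network $p\mapsto C(p,-p)$ certifies every box with its label. ∎

*Proof of the upper bound in Corollary 7.* Take a uniform grid on $[0,1]^m$ of mesh $1/\lceil1/\varepsilon\rceil$. Let $X$ and $Y$ be two copies of the set of boxes with corners on this grid, so that $k=O(\log(1/\varepsilon))$. Put $v(x)=\min_xf$ for $x\in X$ and $v(y)=\max_yf$ for $y\in Y$. If $v(x)>v(y)$, then $x$ and $y$ are disjoint. Thus $v^>\subseteq D_m$.

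By Lemmas 19 and 21 and Claim 17, there is a monotone network $C$ of size $O(k^m)$ with $C\ge v$ on $X$ and $C\le v$ on $Y$. By Claim 15, the output interval of $p\mapsto C(p,-p)$ on a grid box $B'$ lies in $[\min_{B'}f,\max_{B'}f]$.

Given any box $B\subseteq[0,1]^m$, let $B'$ be the smallest grid box that contains it. The output interval on $B$ is contained in the one on $B'$. Every point of $B'$ is within $\ell_\infty$ distance $\varepsilon$ of $B$. Hence this interval lies in $[\min_Bf-\varepsilon,\max_Bf+\varepsilon]$. ∎
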